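\documentclass[12pt,draftclsnofoot,onecolumn,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{\huge The Umbrella Converse for Data Exchange:\\
A Direct Proof from One Random Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a data exchange problem, nodes that store uncoded bits broadcast to one another until each can recover, without error, the bits it demands. The converse of Krishnan, Natarajan and Lalitha, found earlier for distributed computing by Yu, Li, Maddah-Ali and Avestimehr, bounds the total load from below by a sum in which a bit demanded by $p$ nodes and stored at $q$ nodes has weight $p/(p+q-1)$. The earlier proofs known to us use induction over subsets of nodes. We give a short direct proof of the full theorem. The nodes are put in random order, and only the codeword length of the last node is bounded. The proof consists of one telescoping sum, one use of the chain rule, and the observation that $p/(p+q-1)$ is the probability that the first of $p+q-1$ nodes is one of $p$ given nodes. We also record what the same argument gives for coded storage and for zero-error multi-round schemes with a fixed schedule, and we relate it to the permutation bounds of index coding.
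\end{abstract}

\section{Introduction and Main Result}
\label{sec:intro}

Suppose that $K\geq 2$ nodes share an error-free broadcast link. Every node starts with part of a common body of data and wishes to learn some of what the others hold. We use the formulation of Krishnan, Natarajan and Lalitha~\cite{KNL}.

\begin{definition}
\label{def:problem}
A \emph{data exchange problem} consists of a finite set $B$ of information bits and, for each node $i\in[K]$,
\begin{itemize}
\item the set $C_i\subset B$ of bits that node $i$ stores,
\item the set $D_i\subset\big(\bigcup_{j\neq i}C_j\big)\setminus C_i$ of bits that node $i$ demands.
\end{itemize}
\end{definition}

When storage is uncoded, the delivery phase of coded caching~\cite{MaN}, the shuffle phase of coded distributed computing~\cite{LMYA} and each epoch of decentralized data shuffling~\cite{WTJCP} all have this form.

In a \emph{communication scheme}, node $i$ broadcasts a codeword $X_i=\phi_i(C_i)\in\{0,1\}^{l_i}$, where $\phi_i$ is an arbitrary function. Each node $i$ must have a decoder $\psi_i$ with
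\[
\psi_i\big(C_i,(X_j)_{j\neq i}\big)=D_i
\]
for all values of the information bits. The \emph{load} of the scheme is $L=l_1+\dots+l_K$, and $L^*$ is the least load of any scheme.

Our subject is the lower bound on $L^*$ that is the main theorem of~\cite{KNL}, restated as Theorem~\ref{thm:main} below. That paper derives from it converses for caching, shuffling and computing. Our contribution is a simpler proof of the bound, for all problems and schemes as defined above. In Section~\ref{sec:multi} we apply the same argument to coded storage and to zero-error multi-round schemes with a fixed schedule. In Section~\ref{sec:index} we describe the ideas that we take from the index coding and caching literature, and the step that we add to them.

\textit{Notations:} We write $[K]=\{1,\dots,K\}$ and $X_{<j}=(X_1,\dots,X_{j-1})$. The symbol $\subset$ allows equality. An \emph{ordering} is a permutation $\gamma=(\gamma_1,\dots,\gamma_K)$ of $[K]$. The symbols $\E$ and $\Pr$ refer only to a uniformly random ordering. Entropy and mutual information, measured in bits, refer only to the randomness of the data and are evaluated with the ordering held fixed.

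\subsection{The Converse and the Idea of Its Proof}
\label{sec:main}

For disjoint nonempty sets $P,Q\subset[K]$, let $a_P^Q$ count the bits whose set of demanding nodes is exactly $P$ and whose set of storing nodes is exactly $Q$. By Definition~\ref{def:problem}, every demanded bit is counted by exactly one such pair.

The proof of Theorem~\ref{thm:main} is given in full in Appendix~\ref{app:main}, which uses no other result of this or any cited paper. Its idea is the following. Given an ordering, call a demanded bit \emph{fresh} if the first node that either stores or demands it is a node that demands it. Give every demanded bit an \emph{owner}, chosen arbitrarily among the nodes that store it. There are three steps.
\begin{itemize}
\item \textbf{Bound one codeword.} Credit each node with the conditional information that its codeword supplies about the fresh bits. The credit is at most the length of the codeword.
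\item \textbf{Average over the last node.} In a random ordering, the expected credit of the last node equals the expected number of fresh bits that it owns, whatever the scheme.
\item \textbf{Count the fresh bits.} If the owner of a bit comes last, then $|P|+|Q|-1$ nodes are equally likely to meet the bit first, and $|P|$ of them make it fresh.
\end{itemize}

\begin{theorem}[{\cite[Theorem 1]{KNL}}]
\label{thm:main}
Every data exchange problem satisfies
\begin{equation}
\label{eq:main}
L^*\geq\sum_{P,Q}\frac{|P|}{|P|+|Q|-1}\,a_P^Q,
\end{equation}
where the sum is over all pairs of disjoint nonempty sets $P,Q\subset[K]$.
\end{theorem}

Grouping the terms by the sizes of $P$ and $Q$ gives an equivalent form.

\begin{corollary}[{\cite[Corollary 1]{KNL}}]
\label{cor:sizes}
If $n(p,q)$ bits are demanded by exactly $p$ nodes and stored at exactly $q$ nodes, then
\[
L^*\geq\sum_{p,q\geq1}\frac{p}{p+q-1}\,n(p,q).
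\]
\end{corollary}

\begin{remark}
\label{rem:earlier}
In the language of distributed computing, Corollary~\ref{cor:sizes} is Lemma~1 of Yu, Li, Maddah-Ali and Avestimehr~\cite{YLMA}. The proofs in \cite{YLMA} and \cite{KNL} both extend an induction of Li, Maddah-Ali, Yu and Avestimehr~\cite{LMYA}, as does the converse in~\cite{WTJCP}. We know of no earlier proof of the general bound by another method. In the form given in \cite[Appendix A]{KNL}, the induction strengthens the theorem to a conditional entropy bound for subsets $S$ of nodes, checks the case $|S|=2$, and obtains a recursion by solving an inequality that has the same entropy on both sides. Two double counts and an algebraic identity then show that the coefficient, which has to be supplied in advance, is preserved. The present proof needs no strengthened statement, base case, recursion or algebraic verification. It produces the coefficient as a probability, in which the $-1$ accounts for the owner that has been placed last.
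\end{remark}

\section{Coded Storage and Multi-Round Schemes}
\label{sec:multi}

The information-theoretic part of the proof does not require the nodes to hold uncoded bits, or to speak only once. In this section, let $C_1,\dots,C_K,D_1,\dots,D_K$ be finite-valued random variables with any joint distribution. This includes coded storage.

A \emph{zero-error multi-round scheme with a fixed schedule} is a sequence of broadcast messages $M_1,\dots,M_R$ with the following properties. The sender $\sigma(r)$ and the length of each $M_r$ are fixed in advance. The message $M_r$ is a function of $C_{\sigma(r)}$ and the earlier messages $M_{<r}$. Each $D_i$ is a function of $C_i$ and $M_1,\dots,M_R$. The load is the total length of the messages.

\begin{proposition}
\label{prop:multi}
The load $L$ of a zero-error multi-round scheme with a fixed schedule satisfies
\begin{equation}
\label{eq:multi}
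L\geq\sum_{t=1}^{K-1}\frac{K}{K-t}\,
\E\Big[H\big(D_{\gamma_t}\,\big|\,C_{\gamma_1},\dots,C_{\gamma_t},D_{\gamma_1},\dots,D_{\gamma_{t-1}}\big)\Big].
\end{equation}
For a problem as in Definition~\ref{def:problem} with independent uniform bits, the right sides of \eqref{eq:multi} and \eqref{eq:main} are equal.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:multi}.
\end{proof}

\begin{remark}
We include Proposition~\ref{prop:multi} to show that the shorter argument loses no generality, and we do not claim it as a new bound. It is already remarked in~\cite{YLMA} that Lemma~1 there extends to several rounds. For one round, \eqref{eq:multi} can also be obtained by unrolling the recursion of \cite[Appendix A]{KNL}.
\end{remark}

\section{Relation to Permutation Bounds from Index Coding}
\label{sec:index}

Orderings of the nodes have been used in two ways in earlier converses. Our proof builds on both.

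\subsection{Bounding all the codewords together}

For every ordering, the load is at least the number of fresh bits. This is a form of the acyclic subgraph bound of index coding~\cite{BBJK}; it is stated for distributed computing in \cite[Theorem 3]{WCJ}. Averaging such bounds over orderings is the method behind the converses for caching with uncoded placement~\cite{WTP,YMA}. In \cite[Section V]{KNL} this average is computed for the centralized problem, in which a server stores all the data. The coefficient is identified there as the probability that a demanding client precedes all the storing clients, and this proves the centralized case of Theorem~\ref{thm:main}. Our first step is the usual telescoping proof of the acyclic bound, applied to one codeword. Our third step is the probability computation of \cite[Section V]{KNL}, with the owner of a bit in the role of the server.

Without a server, the acyclic bound does not imply Theorem~\ref{thm:main}. Its uniform average has the smaller coefficient $|P|/(|P|+|Q|)$, and no other choice of orderings repairs this in general. For example, take three nodes and three bits, with bit $i$ demanded by node $i$ and stored at the other two nodes. Every ordering has exactly one fresh bit, while the right side of \eqref{eq:main} is $3/2$.

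\subsection{Bounding one codeword at a time}

Yapar, Wan, Schaefer and Caire~\cite{YWSC} treat device-to-device caching as $K$ centralized problems, one for each sender, and apply the acyclic bound to each. Ibrahim, Zewail and Yener~\cite[Section VI-A]{IZY} use a similar decomposition. These arguments are the closest to ours. Both start from a division of the demanded data into pieces, each delivered by a single sender. In~\cite{YWSC} this division comes from the assumption of \emph{one-shot} delivery, under which each demanded bit is decoded from the receiver's storage and one codeword.

A general scheme has no such division. Let $C_1=\{x,y\}$, $C_2=\{y\}$ and $C_3=\emptyset$, and let the only demand be $D_3=\{x\}$. The codewords $X_1=x\oplus y$ and $X_2=y$ meet the demand, although each of them alone is independent of $x$.

Our second step removes the need for a division of the bits. It divides the information instead, by the chain rule. In the example, with node $3$ first in the ordering, the credits for $x$ are $I(X_1;x)=0$ for node $1$ and $I(X_2;x\mid X_1)=1$ for node $2$, whereas the owner of $x$ must be node $1$. So credit and ownership can disagree at individual nodes. They have the same total, however, and nodes $1$ and $2$ are equally likely to come last. Hence they agree at the last node in expectation. This averaging identity, equation \eqref{eq:average} below, is the part of the proof that we have not seen elsewhere.

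\section{Conclusion}

We have proved the data exchange converse of~\cite{KNL,YLMA} by bounding the codeword length of the last node in a random ordering. The proof shows that the general bound needs only one identity beyond the familiar argument for a central server, and it explains the coefficient $p/(p+q-1)$ as a probability. The bound itself is unchanged, so it remains loose in the cases identified in \cite[Section V]{KNL}. We leave open whether nonuniform orderings, suited to a given problem, lead to useful stronger bounds when there is no server.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix a scheme with load $L$, and let the bits of $B$ be independent and uniform. Partition the demanded bits into sets $B_1,\dots,B_K$, possibly empty, with $B_j\subset C_j$; node $j$ is the owner of the bits in $B_j$. For an ordering $\gamma$ and $t,j\in[K]$, define
\begin{gather*}
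G_t=C_{\gamma_1}\cup\dots\cup C_{\gamma_t}\cup D_{\gamma_1}\cup\dots\cup D_{\gamma_{t-1}},
\qquad F_t=D_{\gamma_t}\setminus G_t,\\
u_t(j)=I(X_j;F_t\mid X_{<j},G_t).
\end{gather*}
Here $X_{<j}$ refers to the original numbering of the nodes. Thus the sets $G_t,F_t$ and the number $u_t(j)$ depend on $\gamma$ only through $\gamma_1,\dots,\gamma_t$. Let $\gamma$ be uniformly random, and let $J=\gamma_K$ be its last node.

\textbf{Bounding one codeword:} Since $G_t\cup F_t\subset G_{t+1}$ and conditioning does not increase entropy, for every $\gamma$ and $j$ we have
\begin{equation}
\label{eq:telescope}
\sum_{t=1}^{K-1}u_t(j)
\leq\sum_{t=1}^{K-1}\Big(H(X_j\mid X_{<j},G_t)-H(X_j\mid X_{<j},G_{t+1})\Big)
\leq H(X_j)\leq l_j.
\end{equation}

\textbf{Averaging over the last node:} Fix $t<K$ and $\gamma_1,\dots,\gamma_t$. The bits of $F_t$ are independent of $G_t$, and node $\gamma_t$ decodes them from the codewords and $C_{\gamma_t}\subset G_t$. So, by the chain rule,
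\begin{equation}
\label{eq:chain}
\sum_{j=1}^K u_t(j)=I(X_1,\dots,X_K;F_t\mid G_t)=|F_t|=\sum_{j=1}^K|F_t\cap B_j|.
\end{equation}
For $j\in\{\gamma_1,\dots,\gamma_t\}$ the $j$th term of each sum is zero, because $C_j\subset G_t$. Given $\gamma_1,\dots,\gamma_t$, the node $J$ is uniform on the other $K-t$ values of $j$. Dividing \eqref{eq:chain} by $K-t$ and averaging over $\gamma_1,\dots,\gamma_t$ therefore gives
\begin{equation}
\label{eq:average}
\E\,u_t(J)=\E\,|F_t\cap B_J|.
\end{equation}

\textbf{Counting the fresh bits:} Consider a bit counted by $a_P^Q$, with owner $j\in Q$. It lies in $F_t\cap B_J$ exactly when $J=j$ and $\gamma_t$ is both the first node of $P\cup Q$ in the ordering and a member of $P$. We have $\Pr(J=j)=1/K$. Given $J=j$, the first node of $P\cup Q$ has a position $t<K$ and is uniform on $(P\cup Q)\setminus\{j\}$, so it belongs to $P$ with probability $|P|/(|P|+|Q|-1)$. Using \eqref{eq:telescope} and \eqref{eq:average}, and then summing over the bits, we obtain
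\begin{equation}
\label{eq:count}
\frac{L}{K}=\E\,l_J
\geq\sum_{t=1}^{K-1}\E\,|F_t\cap B_J|
=\frac1K\sum_{P,Q}\frac{|P|}{|P|+|Q|-1}\,a_P^Q.
\end{equation}
The scheme was arbitrary, so \eqref{eq:main} follows. \hfill$\square$

\section{Proof of Proposition~\ref{prop:multi}}
\label{app:multi}

Let $l_j$ be the total length of the messages sent by node $j$, and let $J=\gamma_K$. Write $G_t=(C_{\gamma_1},\dots,C_{\gamma_t},D_{\gamma_1},\dots,D_{\gamma_{t-1}})$ and
\[
u_t(j)=\sum_{r:\,\sigma(r)=j}I(M_r;D_{\gamma_t}\mid M_{<r},G_t).
\]
For $t<K$, the tuple $G_{t+1}$ determines $(G_t,D_{\gamma_t})$. Hence the term with index $r$ is at most $H(M_r\mid M_{<r},G_t)-H(M_r\mid M_{<r},G_{t+1})$. Telescoping in $t$ gives
\[
\sum_{t=1}^{K-1}u_t(j)\leq\sum_{r:\,\sigma(r)=j}H(M_r)\leq l_j.
\]
By the chain rule and the decoding condition,
\[
\sum_{j=1}^K u_t(j)=I(M_1,\dots,M_R;D_{\gamma_t}\mid G_t)=H(D_{\gamma_t}\mid G_t).
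\]
If $j\in\{\gamma_1,\dots,\gamma_t\}$, then every message $M_r$ of node $j$ is a function of $(M_{<r},G_t)$, and so $u_t(j)=0$. Given $\gamma_1,\dots,\gamma_t$ with $t<K$, the numbers $u_t(j)$ are fixed and $J$ is uniform on the other $K-t$ nodes. Therefore
\[
\frac{L}{K}=\E\,l_J\geq\sum_{t=1}^{K-1}\E\,u_t(J)
=\sum_{t=1}^{K-1}\frac{\E\,H(D_{\gamma_t}\mid G_t)}{K-t},
\]
which is \eqref{eq:multi}.

In the setting of Definition~\ref{def:problem} with independent uniform bits, take $F_t$ and $B_j$ as in Appendix~\ref{app:main}. Then $H(D_{\gamma_t}\mid G_t)=|F_t|$, and the derivation of \eqref{eq:average} shows that $\E|F_t|/(K-t)=\E|F_t\cap B_J|$. The last equality in \eqref{eq:count} now shows that the right sides of \eqref{eq:multi} and \eqref{eq:main} agree. \hfill$\square$

\end{document}
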